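\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}_2}
\newcommand{\SIM}{\mathrm{SIM}}
\newcommand{\MSIM}{\mathrm{MSIM}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sd}{sd}
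\DeclareMathOperator{\gmd}{gmd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Agnostically Learning Single-Index Models using Trees of Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give improved guarantees for agnostically learning Single-Index Models (SIMs) with unknown monotone activations. For Lipschitz activations and marginals with bounded second moments, Gollakota, Gopalan, Klivans and Stavropoulos obtained squared error $O(\sqrt{\opt})+\epsilon$. Under the same assumptions we prove a bound that is never worse, and is $o(\sqrt{\opt})+\epsilon$ for every fixed marginal. Its exponent exceeds $1/2$ once any moment of order above two is bounded, and equals $2/3$ on the unit ball. We also achieve error $O(\opt)+\epsilon$ in polynomial time under every log-concave marginal, and under heavy-tailed marginals such as Student's $t$ with any fixed number $\nu>2$ of degrees of freedom. This result needs no Lipschitz or norm bound. A constant factor for general monotone activations was previously known only for Gaussian marginals. Both of our predictors are shallow decision trees of halfspaces.
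\end{abstract}

\section{Introduction}

A Single-Index Model (SIM) is a function $\x\mapsto\sigma(\w\cdot\x)$ in which both the weight vector $\w$ and the monotone activation $\sigma$ are unknown. If the conditional mean of the label is a SIM with a Lipschitz activation, then the Isotron algorithm learns it efficiently over the unit ball \cite{KS09,KKKS11}.

We study the agnostic problem, where nothing is assumed about the labels beyond boundedness. The learner sees samples from a distribution $D$ over $\R^d\times[0,1]$. It must output a predictor $p$ whose error $\err(p)=\ex[(y-p(\x))^2]$ is small in terms of $\opt$, the error of the best SIM. Let $\SIM_B$ be the class of SIMs with $1$-Lipschitz activation and $\|\w\|_2\le B$. The main theorem of Gollakota, Gopalan, Klivans and Stavropoulos \cite{GGKS23} gives an efficient learner for $\SIM_B$ with error
\begin{equation}\label{eq:old}
O\big(B\sqrt{\lambda}\sqrt{\opt}\big)+\epsilon
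\end{equation}
whenever the second moments of the marginal are at most $\lambda$. Later work obtained $O(\opt)+\epsilon$ by restricting the activations \cite{ZWDD24} or by requiring a Gaussian marginal \cite{WZDD25}. For the full class $\SIM_B$, the bound \eqref{eq:old} has to our knowledge remained the best one available, even for bounded or log-concave marginals.

Our first result strengthens \eqref{eq:old} under its original assumptions.

\begin{theorem}[Informal, see Theorem \ref{thm:main}]\label{inf:main}
Suppose the marginal of $D$ has bounded second moments, and let $\tau(T)^2=\sup_{\|\w\|_2\le B}\ex[(|\w\cdot\x|-T)_+^2]$. Then $\SIM_B$ can be learned efficiently up to error
\[
\err(p)\le O\Big(\opt+\inf_{T\ge0}\Big\{(T\,\opt)^{2/3}+\tau(T)\sqrt{\opt}\Big\}\Big)+\epsilon .
\]
\end{theorem}

The choice $T=0$ recovers \eqref{eq:old}. Larger values of $T$ show that only the tails of the marginal are responsible for the square root. Since $\tau(T)\to0$, the bound is $o(\sqrt{\opt})+\epsilon$ for each fixed marginal, and any higher moment gives a polynomial improvement. The algorithm does not need to know which higher moments exist.

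Our second result makes the dependence on $\opt$ linear for a broad family of marginals. It competes with every monotone activation, continuous or not, and with weights of any norm.

\begin{theorem}[Informal, see Theorem \ref{thm:regular}]\label{inf:regular}
Suppose the marginal of $D$ is log-concave or, more generally, $s$-concave for a fixed $s>-1/2$. Then the class of all monotone SIMs can be learned in time $\poly(d,1/\epsilon)$ up to error
\[
\err(p)\le O(\opt)+\epsilon .
\]
\end{theorem}

Wang, Zarifis, Diakonikolas and Diakonikolas \cite{WZDD25} left open whether a constant factor is possible beyond the Gaussian, even for a known monotone activation. Theorem \ref{inf:regular} answers this question for improper learners. The constant cannot be $1$ for a polynomial-time statistical query algorithm, already for ReLUs under the Gaussian \cite{DKZ20,GGK20}. The table below compares the guarantees for $\SIM_B$, omitting constant factors, moment bounds and $\epsilon$.

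\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Marginal & Previous bound & This paper\\ \hline
bounded $k$-th moments, $k\ge2$ & $B\,\opt^{1/2}$ \cite{GGKS23} & $B^{2k/(3k-2)}\,\opt^{(2k-2)/(3k-2)}$\\
bounded fourth moments & $B\,\opt^{1/2}$ \cite{GGKS23} & $B^{4/5}\,\opt^{3/5}$\\
supported on the unit ball & $B\,\opt^{1/2}$ \cite{GGKS23} & $B^{2/3}\,\opt^{2/3}$\\
log-concave, or Student's $t$ with $\nu>2$ & $B\,\opt^{1/2}$ \cite{GGKS23} & $\opt$\\
Gaussian & $\opt$ \cite{WZDD25} & $\opt$
\end{tabular}
\end{center}

For Theorem \ref{inf:main}, we predict the label by binary search. The comparison with a level $t$ at scale $\Delta$ is made by a halfspace trained only on examples with $\Delta<|y-t|\le4\Delta$. The lower cutoff makes noise much smaller than $\Delta$ harmless. The upper cutoff ensures that a noisy example affects only a constant number of halfspaces at each scale.

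For Theorem \ref{inf:regular}, we grow a regression tree with halfspace splits. Consider a cell in which the variance of the label is much larger than the noise. We show how to find a split of this cell that reduces a variant of the label's standard deviation by a constant factor. Logarithmic depth then suffices, so the tree has polynomial size.

Section \ref{sec:barriers} shows that calibrated multiaccuracy, the property behind \eqref{eq:old}, does not imply these improvements. It also shows that raising the worst-case exponent $1/2$ or $2/3$ would give a polynomial improvement for learning large-margin halfspaces with adversarial noise.

\subsection{Background and Relation to Prior Work}

The bound \eqref{eq:old} is proved by constructing an omnipredictor \cite{GHKRW23} and converting its matching loss guarantees into squared error. Hu, Tian and Yang \cite{HTY25} gave more sample-efficient omnipredictors for SIMs. Zarifis et al.\ \cite{ZWDD24} achieve $\poly(b/a)\,\opt+\epsilon$ under structured marginals, for $b$-Lipschitz activations with slope at least $a$ on the positive axis. This bound is vacuous as $a\to0$. The learner of \cite{WZDD25} handles general monotone activations and is proper, but it relies on properties of Gaussian space. Without strong distributional assumptions, there is evidence that the error must depend on $B$ \cite{DKMR22,GGKS23}.

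For the ReLU activation, \cite{FCG20} obtain $O(\sqrt{\opt})$ over bounded marginals, and \cite{DGKKS20} obtain $O(\opt)$ over isotropic log-concave marginals. The exponent $2/3$ appeared earlier in \cite{GKK19}, where a ReLU is learned under Gaussian marginals by thresholding the labels and learning a halfspace. Reductions from real-valued prediction to a family of threshold problems are standard; see, e.g., \cite{LZ05}. So is the fact that hinge loss approximates the $\gamma$-margin error within a factor $O(1/\gamma)$ \cite{BLSS12}. Theorem \ref{inf:main} builds on these ideas. What we add is the system of two-sided windows and the accounting across scales.

For halfspaces under log-concave marginals, \cite{ABL17} achieve $O(\opt)$ in the homogeneous case, and \cite{BZ17} extend this to $s$-concave marginals with a dimension-dependent restriction on $s$. Two recent papers on classification are the closest to Theorem \ref{inf:regular}. Zheng \cite{Zhe26} properly learns general halfspaces with error $O(\opt)+\epsilon$ under log-concave marginals, using certifiable fourth moments. Diakonikolas, Kane and Ma \cite{DKM26} treat Boolean multi-index models under log-concave marginals, allowing partially labelled data. For halfspaces they get $\widetilde O(\opt)+\epsilon$ in polynomial time and $(1+c)\opt+\epsilon$ in quasi-polynomial time. Their algorithm recursively cuts space into convex regions, along directions in which the marginal and a conditioned version of it differ. Our tree shares this outline. We use a different potential, suited to real labels, and we find each cut in polynomial time from second moments alone.

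Our potential is modelled on the splitting criterion $\sqrt{q(1-q)}$ of Kearns and Mansour \cite{KM99}. The procedure that finds a cut uses outlier removal followed by averaging, as in \cite{KLS09}. It also uses a primal-dual pair of semidefinite programs and Gaussian rounding, both familiar from robust mean estimation \cite{CDG19,DL22}.

\paragraph{Limitations and directions for future work.}
In the worst case over all marginals with bounded second moments, we do not improve the exponent $1/2$. Section \ref{sec:barriers} relates this question to an open problem, but does not prove hardness. Like the learner of \cite{GGKS23}, and unlike those of \cite{WZDD25,Zhe26}, our learners are improper. The constant factor in Theorem \ref{inf:regular} and the degree of its running time in $1/\epsilon$ are very large, and we have not tried to optimize them.

\subsection{Preliminaries}

We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$, and we often use the inequality $(z-a)_+\le z^2/(4a)$ for $a>0$. For a real random variable $Z$, we let $\|Z\|=\ex[Z^2]^{1/2}$ and write $\sd(Z)$ for its standard deviation. Its Gini mean difference is $\gmd(Z)=\ex|Z-Z'|$, where $Z'$ is an independent copy. For $R\subseteq\R^d$, we write $D(R)$ for $\pr_D[\x\in R]$ and $D|R$ for $D$ conditioned on $\x\in R$. Halfspaces are affine and may be open or closed. A polyhedron is a finite intersection of halfspaces, or $\R^d$ itself. Throughout, $B,\lambda,\kappa\ge1$ and $0<\epsilon,\delta\le1/2$. Running times count real arithmetic operations.

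\begin{definition}[SIMs as Concept Classes]
The class $\MSIM$ consists of all functions $\x\mapsto\sigma(\w\cdot\x)$ with $\w\in\R^d$ and $\sigma:\R\to[0,1]$ non-decreasing. The subclass $\SIM_B$ also requires that $\sigma$ be $1$-Lipschitz and $\|\w\|_2\le B$. For a class $\mathcal C$, we let $\opt(\mathcal C)=\inf_{f\in\mathcal C}\err(f)$.
\end{definition}

Restricting the range of $\sigma$ loses nothing, because clipping to $[0,1]$ cannot increase the error.

\begin{definition}[Moments and Tails]
A marginal has $\lambda$-bounded second moments if $\ex[(\vv\cdot\x)^2]\le\lambda$ for all unit vectors $\vv$. Its tail function is $\tau(T)=\sup_{\|\w\|_2\le B}\|(|\w\cdot\x|-T)_+\|$ for $T\ge0$. In particular, $\tau(0)\le B\sqrt\lambda$.
\end{definition}

\begin{definition}[Regular Marginals]
A marginal with finite second moments is $\kappa$-regular if, after conditioning on any polyhedron of positive probability, $\sd(\vv\cdot\x)\le\kappa\gmd(\vv\cdot\x)$ for every $\vv\in\R^d$.
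\end{definition}

\begin{definition}[$s$-Concave Marginals \cite{Bor74,Bor75}]
For $s<0$, a probability measure $\mu$ on $\R^d$ is $s$-concave if
\[
\mu(\theta A+(1-\theta)A')\ge\big(\theta\mu(A)^s+(1-\theta)\mu(A')^s\big)^{1/s}
\]
for all $\theta\in(0,1)$ and all Borel sets $A,A'$ of positive measure.
\end{definition}

Log-concave measures are $s$-concave for every $s<0$. By \cite{Bor75}, a density $V^{-(d+\nu)}$ with $V$ positive and convex is $(-1/\nu)$-concave. This includes the multivariate Student's $t$ distribution with $\nu$ degrees of freedom, in every dimension.

It will suffice to bound the expected error of our algorithms. Indeed, suppose an algorithm outputs $p:\R^d\to[0,1]$ with $\ex[\err(p)]\le\alpha+O(\epsilon)$. Run it $O(\log(1/\delta))$ times and select the best output on a fresh sample. By Markov's and Hoeffding's inequalities, the result has error at most $2\alpha+O(\epsilon)$ with probability $1-\delta$. We then rescale $\epsilon$.

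\section{Classification Bounds for the Squared Loss}\label{sec:search}

In this section, we combine a family of classifiers into a real-valued predictor and bound its squared error in terms of their mistakes. No assumption on $D$ is needed.

Fix a power of two $\Delta_0\le1/8$. The \emph{scales} are $\Delta=\frac18,\frac1{16},\dots,\Delta_0$, and the \emph{levels} at scale $\Delta$ are the points $t\in\Delta\mathbb Z\cap[0,1]$. Each pair $(\Delta,t)$ has a \emph{window}
\[
W_{\Delta,t}=\{y:\ \Delta<|y-t|\le4\Delta\}.
\]
Any $y$ lies in at most six windows of a given scale. Suppose we have a classifier $h_{\Delta,t}:\R^d\to\{\pm1\}$ for every pair. We say that $h_{\Delta,t}$ \emph{errs} on $(\x,y)$ if $y\in W_{\Delta,t}$ and $h_{\Delta,t}(\x)\ne\sign(y-t)$. Let $e_{\Delta,t}$ be the probability of this event under $D$.

The \emph{search predictor} $p$ is evaluated at $\x$ as follows. Start with $t=1/2$. For each scale $\Delta$ in decreasing order, perform the following step twice: replace $t$ by $t+\Delta\,h_{\Delta,t}(\x)$, clipped to $[0,1]$. Output the final value of $t$. Note that $t$ is always a level of the current scale.

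\begin{theorem}[Squared Error Minimization through Classification]\label{thm:search}
For every $r\ge\Delta_0$, the search predictor satisfies
\[
\err(p)\le64r^2+64\sum_{\Delta>r}\Delta^2\sum_te_{\Delta,t}.
\]
\end{theorem}

The theorem rests on a pointwise statement: the accuracy of the search is determined by the coarsest scale at which a classifier errs.

\begin{lemma}[Pointwise Bound for the Search Predictor]\label{lem:search}
Let $\Delta^*$ be a scale. If no classifier of scale larger than $\Delta^*$ errs on $(\x,y)$, then $|y-p(\x)|\le8\Delta^*$.
\end{lemma}

Both proofs are in Appendix \ref{app:search}.

\section{Agnostically Learning Single-Index Models}\label{sec:main}

We now obtain our main result by training each classifier of Section \ref{sec:search} with the hinge loss.

\begin{theorem}[Agnostically Learning SIMs]\label{thm:main}
Let $D$ be a distribution over $\R^d\times[0,1]$ whose marginal has $\lambda$-bounded second moments and tail function $\tau$, and let $\opt=\opt(\SIM_B)$. There is an algorithm that, given $B,\lambda,\epsilon,\delta$, uses time and samples $\poly(d,B,\lambda,\frac1\epsilon,\log\frac1\delta)$ and with probability $1-\delta$ outputs $p:\R^d\to[0,1]$ such that
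\[
\err(p)\le C\,\opt+C\inf_{T\ge0}\Big\{(T\,\opt)^{2/3}+\tau(T)\sqrt{\opt}\Big\}+\epsilon,
\]
where $C$ is a universal constant.
\end{theorem}

\begin{corollary}[Explicit Rates]\label{cor:rates}
Apart from the additive $\epsilon$, the error in Theorem \ref{thm:main} is at most:
\begin{enumerate}
\item $o(\sqrt{\opt})$ as $\opt\to0$, for any fixed marginal and fixed $B$, uniformly over the labels;
\item $O\big((B\sqrt\lambda)^{\frac{2k}{3k-2}}\,\opt^{\frac{2k-2}{3k-2}}\big)$, if $\ex|\vv\cdot\x|^k\le\lambda^{k/2}$ for some real $k\ge2$ and all unit $\vv$;
\item $O\big((B\,\opt\log(B/\opt))^{2/3}\big)$, if $\pr[|\vv\cdot\x|>u]\le2e^{-u}$ for all $u\ge0$ and all unit $\vv$;
\item $O\big((B\,\opt)^{2/3}\big)$, if $\|\x\|_2\le1$ almost surely.
\end{enumerate}
\end{corollary}

The hinge loss for the pair $(\Delta,t)$ is the convex function
\[
\cL_{\Delta,t}(\w,b)=\ex\Big[\ind\{y\in W_{\Delta,t}\}\Big(1-\frac2\Delta\sign(y-t)\,(\w\cdot\x-b)\Big)_+\Big].
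\]
The classifier $\sign(\w\cdot\x-b)$, with ties broken arbitrarily, has $e_{\Delta,t}\le\cL_{\Delta,t}(\w,b)$. The next lemma shows that an accurate SIM yields a halfspace with small hinge loss. The natural choice is the halfspace on which the SIM exceeds $t$. When its threshold lies far out in the tail, we use a constant classifier instead.

\begin{lemma}[Hinge Loss of a Level Set]\label{lem:hinge}
Let $\x\mapsto\sigma(\w^*\cdot\x)$ belong to $\SIM_B$, and put $Z=\w^*\cdot\x$ and $\xi=y-\sigma(Z)$. For every pair $(\Delta,t)$ and every $a\ge0$, there is $(\w,b)$ with $\|\w\|_2\le B$ and $|b|\le\max\{a,1\}$ such that
\[
\cL_{\Delta,t}(\w,b)\le\ex\Big[\ind\{y\in W_{\Delta,t}\}\Big(\Big(2+\frac{4a}\Delta\Big)\ind\{|\xi|>\Delta/2\}+\frac4\Delta(|Z|-a)_+\Big)\Big].
\]
\end{lemma}

Lemma \ref{lem:hinge} and Corollary \ref{cor:rates} are proved in Appendix \ref{app:main}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
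Let $\Delta_0$ be the largest power of two not exceeding $\sqrt\epsilon/8$, and let $A=B^2\lambda/\epsilon\ge1$. For each of the $O(1/\sqrt\epsilon)$ pairs $(\Delta,t)$, run projected stochastic subgradient descent on $\cL_{\Delta,t}$ over $\{\|\w\|_2\le B,\ |b|\le A\}$. The subgradient computed from one example has expected squared norm at most $4(d\lambda+1)/\Delta^2$. By Proposition \ref{prop:sgd}, polynomially many steps give a point $(\w,b)$ whose expected loss is within $\epsilon$ of the minimum over this set. Put $h_{\Delta,t}(\x)=\sign(\w\cdot\x-b)$, and output the search predictor.

Fix any member of $\SIM_B$, with $Z$ and $\xi$ as in Lemma \ref{lem:hinge}. Write $\eta=\ex[\xi^2]$ and $\beta_\Delta=\pr[|\xi|>\Delta/2]$. Given $a\ge0$, we apply the lemma with $\min\{a,A\}$, so that the resulting point is feasible. This costs little, since
\[
\ex(|Z|-\min\{a,A\})_+\le\ex(|Z|-a)_++\frac{\ex[Z^2]}{4A}\le\ex(|Z|-a)_++\frac\epsilon4 .
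\]
At scale $\Delta$ there are at most $2/\Delta$ levels, and each label lies in at most six windows. Summing over the levels, we get for every $a\ge0$
\begin{equation}\label{eq:scale}
\sum_t\ex[e_{\Delta,t}]\le\Big(12+\frac{24a}\Delta\Big)\beta_\Delta+\frac{24}\Delta\ex(|Z|-a)_++\frac{8\epsilon}\Delta ,
\end{equation}
where the expectation on the left is over the training examples.

Now fix $T\ge0$, $\theta>0$ and $r\ge\Delta_0$. At scale $\Delta$ we choose $a=T+\theta\Delta$. Then $(|Z|-a)_+=(U-\theta\Delta)_+$, where $U=(|Z|-T)_+$. Because the scales are powers of two,
\begin{align*}
\sum_\Delta\Delta^2\beta_\Delta&=\ex\Big[\sum_{\Delta<2|\xi|}\Delta^2\Big]\le\frac{16}3\eta\le6\eta,\\
\sum_\Delta\Delta\,\ex(U-\theta\Delta)_+&\le\ex\Big[U\sum_{\Delta<U/\theta}\Delta\Big]\le\frac{2\tau(T)^2}\theta,
\end{align*}
and $\sum_\Delta\Delta\le1/4$. Multiply \eqref{eq:scale} by $\Delta^2$ and sum over $\Delta>r$, using $a/\Delta\le\theta+T/r$. Theorem \ref{thm:search} gives
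\[
\ex[\err(p)]\le64\Big(r^2+72\eta+144\,\theta\eta+\frac{144\,T\eta}r+\frac{48\,\tau(T)^2}\theta+2\epsilon\Big).
\]
The algorithm does not depend on the chosen SIM or on $T,\theta,r$. We may therefore replace $\eta$ by $\opt$, set $r=\max\{\Delta_0,(T\,\opt)^{1/3}\}$, and take the infimum over $\theta$. For every $T\ge0$ this yields
\[
\ex[\err(p)]\le O\big(\opt+(T\,\opt)^{2/3}+\tau(T)\sqrt{\opt}+\epsilon\big).\qedhere
\]
\end{proof}

\section{Stronger Guarantees for Regular Marginals}\label{sec:regular}

In this section, we obtain a constant-factor approximation under regular marginals. The benchmark is now the larger class $\MSIM$, and the marginal need not be centered or isotropic.

\begin{theorem}[Constant-Factor Agnostic Learning of SIMs]\label{thm:regular}
Let $D$ be a distribution over $\R^d\times[0,1]$ with a $\kappa$-regular marginal. There is an algorithm that, given $\kappa,\epsilon,\delta$, uses time and samples $\poly(d,\log\frac1\delta)\cdot(1/\epsilon)^{O(\kappa^4)}$ and with probability $1-\delta$ outputs $p:\R^d\to[0,1]$ such that
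\[
\err(p)\le O(\kappa^4)\cdot\opt(\MSIM)+\epsilon .
\]
\end{theorem}

Theorem \ref{inf:regular} then follows from the next proposition, which is a consequence of Borell's tail bound. The proofs of the proposition and of the lemmas in this section are in Appendix \ref{app:regular}.

\begin{proposition}[Examples of Regular Marginals]\label{prop:regular}
For $-1/2<s<0$, every $s$-concave distribution is $\kappa$-regular, with $\kappa$ depending only on $s$. In particular, log-concave distributions are $O(1)$-regular. Moreover, a distribution whose density with respect to a $\kappa$-regular one lies in $[1/A,A]$ is $A^5\kappa$-regular.
\end{proposition}

\paragraph{The potential.}
The variance of the label is a poor measure of progress. It may come from a tiny region, which a single inaccurate cut cannot isolate. We use a potential that also rewards a cut for concentrating the variance on one side. Let $\Gamma=\epsilon\mathbb Z\cap[0,1]$. For a distribution $Q$ over $\R^d\times[0,1]$ and a set $R\subseteq\R^d$, define
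\[
\Phi_Q(R)=\min_{m\in\Gamma}\Big\{\sqrt{Q(R)\ex_Q[(y-m)_+^2\ind_R]}+\sqrt{Q(R)\ex_Q[(y-m)_-^2\ind_R]}\Big\},
\]
and write $\phi(Q)=\Phi_Q(\R^d)$. For any sets $R$ and $H$ with $Q(R)>0$, we have $\Phi_Q(R\cap H)=Q(R)\,\Phi_{Q|R}(H)$. We also have
\begin{gather}
\sd_Q(y)\le\phi(Q)\le\sqrt{2(\Var_Q(y)+\epsilon^2)}\le1,\label{eq:phi}\\
\Phi_Q(R\cap H)+\Phi_Q(R\setminus H)\le\Phi_Q(R).\label{eq:sub}
\end{gather}
For \eqref{eq:phi}, note that $\|(y-m)_+\|+\|(y-m)_-\|$ lies between $\|y-m\|$ and $\sqrt2\|y-m\|$, and that some $m\in\Gamma$ is within $\epsilon$ of the mean of $y$. For \eqref{eq:sub}, use the minimizing $m$ of $R$ on both parts and apply Cauchy--Schwarz.

\paragraph{Finding a split.}
Let $g$ be one of the functions $(y-m)_\pm$, normalized so that $\ex[g^2]=1$. The Cauchy--Schwarz step above is far from tight when $H$ distinguishes the distribution from its reweighting by $g^2$. The next lemma finds such a halfspace whenever $g$ is far from constant and close to a monotone function of a linear form.

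\begin{lemma}[Distinguishing a Monotone Reweighting]\label{lem:dist}
Let $M\ge1000$, and let all expectations be over the uniform distribution on $n$ given examples. Suppose each example comes with a value $g\ge0$, where $\ex[g^2]=1$ and $\sd(g)\ge1/4$. Suppose also that for some unknown $Z=\w\cdot\x$ and some unknown non-decreasing $\psi:\R\to[0,\infty)$,
\[
\sd(Z)\le\frac M{1000}\gmd(Z)\qquad\text{and}\qquad\|g-\psi(Z)\|\le\frac1{M^2}.
\]
Then in time $\poly(n,d,M)$ we can find, with probability at least $0.9$, a halfspace $H$ such that $\ex[(g^2-1)\ind_H]\ge1/(4M^2)$.
\end{lemma}

The proof is a dichotomy. If the reweighted second moments stay large however we discard a little mass, then a dual certificate gives a random direction in which the reweighted distribution is visibly more spread out. Otherwise, we discard that mass, and monotonicity forces the mean of what remains away from the original mean. Applying the lemma to a sample gives the following.

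\begin{lemma}[Splitting a Cell]\label{lem:split}
Let $M=10^4\kappa$. Let $Q$ be a distribution over $\R^d\times[0,1]$ with $\Var_Q(y)\ge\epsilon$. Suppose that some $f(\x)=\sigma(\w\cdot\x)$ in $\MSIM$ satisfies
\[
\sd_Q(\w\cdot\x)\le\kappa\gmd_Q(\w\cdot\x)<\infty\qquad\text{and}\qquad160M^4\ex_Q[(y-f(\x))^2]\le\Var_Q(y).
\]
There is an algorithm that uses $n=\poly(d,\kappa,1/\epsilon)$ samples from $Q$ and $\poly(n)$ time, and with probability at least $0.7$ outputs a halfspace $H$ such that
\[
\Phi_Q(H)+\Phi_Q(H^c)\le\Big(1-\frac1{256M^4}\Big)\phi(Q).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
Let $M$ and $n$ be as in Lemma \ref{lem:split}, and let $J=\lceil512M^4\ln(1/\epsilon)\rceil$. We build a complete binary tree of depth $J$ whose nodes are polyhedra, starting from $\R^d$. At an internal node $R$, draw $\lceil8n2^J/\epsilon\rceil$ fresh examples. Run the algorithm of Lemma \ref{lem:split} on the first $n$ that fall in $R$, and let the children be $R\cap H$ and $R\setminus H$. If there are too few such examples, or the algorithm returns nothing within its time bound, use an arbitrary halfspace $H$. Finally, draw $N=\lceil2^J/\epsilon\rceil$ fresh examples. In each leaf, predict the average of the labels that fall in it, or $1/2$ if there are none. Since $2^J=(1/\epsilon)^{O(\kappa^4)}$, the complexity is as claimed.

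Fix $f\in\MSIM$ for the analysis. Call a node $R$ \emph{active} if
\[
D(R)\ge\epsilon2^{-J},\qquad\Var(y\mid R)\ge\epsilon,\qquad\Var(y\mid R)\ge160M^4\ex[(y-f(\x))^2\mid R].
\]
Call it \emph{alive} if it and all of its ancestors are active. By a Chernoff bound, an active node receives $n$ examples with probability at least $0.9$. By regularity, $D|R$ satisfies the assumptions of Lemma \ref{lem:split}. Hence, conditionally on the earlier splits, the conclusion of the lemma holds at $R$ with probability at least $1/2$. When it fails, \eqref{eq:sub} still holds.

Let $\Psi_j$ be the sum of $\Phi_D(R)$ over the alive nodes of depth $j$. Each alive node other than the root has an alive parent, so
\[
\ex[\Psi_{j+1}]\le\Big(1-\frac1{512M^4}\Big)\ex[\Psi_j].
\]
Since $\Psi_0\le1$, we get $\ex[\Psi_J]\le\epsilon$.

On each path from the root to a leaf, select the first inactive node, or the leaf if all nodes on the path are active. The selected nodes form a partition of $\R^d$ into at most $2^J$ cells. Let $V(R)=D(R)\Var(y\mid R)$, with $V(R)=0$ when $D(R)=0$. We bound the sum of $V$ over this partition.
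\begin{itemize}
\item Cells that fail the first condition contribute at most $2^J\cdot\epsilon2^{-J}=\epsilon$.
\item Cells that fail the second condition contribute at most $\epsilon$.
\item Cells that fail the third condition contribute at most $160M^4\err(f)$, as they are disjoint.
\item Alive leaves contribute at most $\Psi_J$, since $\Var(y\mid R)\le\sd(y\mid R)\le\phi(D|R)$.
\end{itemize}
The leaves refine this partition, and refinement cannot increase the sum of $V$. Therefore the predictor that outputs the true conditional mean in each leaf has expected error at most $160M^4\err(f)+3\epsilon$.

It remains to account for estimating these means. A leaf $R$ with $D(R)>0$ receives $K\sim\mathrm{Bin}(N,D(R))$ examples. Its estimate has mean squared error at most $\ex[1/(K+1)]\le1/(N\,D(R))$. The total additional error is thus at most $2^J/N\le\epsilon$. The algorithm does not depend on $f$, so $\ex[\err(p)]\le160M^4\opt(\MSIM)+4\epsilon$.
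\end{proof}

\section{Barriers to Better Exponents}\label{sec:barriers}

We close with two observations, both proved in Appendix \ref{app:barriers}. The analysis of \cite{GGKS23} applies to any predictor that is calibrated, meaning $\ex[y\mid p(\x)]=p(\x)$, and multiaccurate, meaning $\ex[(y-p(\x))\x]=0$. These properties cannot give an exponent above $1/2$, even on an interval.

\begin{proposition}[Calibrated Multiaccuracy Does Not Suffice]\label{prop:cma}
For every $\mu\in(0,1/5]$, there is a distribution over $[-1,1]\times[0,1]$ with $\opt(\SIM_1)\le4\mu^2$ on which some calibrated and multiaccurate predictor has error at least $\mu/4$.
\end{proposition}

We next ask whether our own exponents can be raised. In the $(\gamma,\eta)$-\emph{margin problem}, the learner sees examples $(\x,\ell)$ with $\|\x\|_2\le1$ and $\ell\in\{\pm1\}$. It is promised that $\pr[\ell\,\w^*\cdot\x<\gamma]\le\eta$ for some unit vector $\w^*$. Its goal is a possibly randomized classifier with error at most $(1-\gamma)/2$. The algorithms we know of that run in time $\poly(d,1/\gamma)$ require $\eta\le\widetilde O(\gamma)$ \cite{LS11,BS12}.

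\begin{theorem}[Reduction from Large-Margin Halfspaces]\label{thm:barrier}
Let $c\in(0,1/3)$ be a constant. Suppose $\SIM_1$ can be learned in time $\poly(d,1/\epsilon)$ with one of the following guarantees:
\begin{enumerate}
\item error $O(\opt^{2/3+c})+\epsilon$ for all marginals on the unit ball;
\item error $O(\opt^{1/2+c})+\epsilon$ for all marginals with $1$-bounded second moments.
\end{enumerate}
Then for all sufficiently small $\gamma$, the $(\gamma,\gamma^{1-c})$-margin problem can be solved in time $\poly(d,1/\gamma)$.
\end{theorem}

Thus a better worst-case exponent at either end of the range in Corollary \ref{cor:rates} would improve the known noise tolerance for large-margin halfspaces by a polynomial factor.

\appendix

\section{Technical Lemmas}

\begin{proposition}[{Stochastic Subgradient Descent, see \cite[Theorem 6.1]{Bub15}}]\label{prop:sgd}
Let $F$ be convex on a compact convex set of Euclidean diameter at most $R$. Suppose we can sample unbiased subgradients of $F$ with expected squared norm at most $G^2$. After $n$ steps of projected stochastic subgradient descent with a suitable step size, the average iterate has expected suboptimality $O(RG/\sqrt n)$.
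\end{proposition}

The next fact is a quantitative form of Chebyshev's association inequality.

\begin{proposition}\label{prop:cov}
Let $U$ and $V$ be non-decreasing functions of the same finitely supported real random variable. Then $\Cov(U,V)\ge\frac14\gmd(U)\gmd(V)$.
\end{proposition}

\begin{proof}
Let $\alpha_u=\pr[U>u]$ and $\beta_v=\pr[V>v]$. The events $\{U>u\}$ and $\{V>v\}$ are nested. The covariance of their indicators is therefore
\[
\min\{\alpha_u,\beta_v\}\big(1-\max\{\alpha_u,\beta_v\}\big)\ge\alpha_u(1-\alpha_u)\,\beta_v(1-\beta_v).
\]
Integrate over $u,v\in\R$. The left side gives $\Cov(U,V)$ by Hoeffding's identity. On the right side, use $\gmd(U)=2\int\alpha_u(1-\alpha_u)\,du$ and the same formula for $V$.
\end{proof}

\begin{proposition}\label{prop:hell}
For $\alpha,\beta\in[0,1]$, we have $\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\le1-(\alpha-\beta)^2/2$.
\end{proposition}

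\begin{proof}
Write $\alpha=\sin^2a$ and $\beta=\sin^2b$ with $a,b\in[0,\pi/2]$. The left side is $\cos(a-b)\le1-\frac12\sin^2(a-b)$. Also $|\alpha-\beta|=|\sin(a-b)\sin(a+b)|\le|\sin(a-b)|$.
\end{proof}

\section{Proofs from Section \ref{sec:search}}\label{app:search}

\subsection{Proof of Lemma \ref{lem:search}}

Consider a step at scale $\Delta$ that starts from a level $t$ with $|y-t|\le j\Delta$, where $j\in\{3,4\}$, and suppose $h_{\Delta,t}$ does not err. If $|y-t|\le\Delta$, then the distance to $y$ after the step is at most $2\Delta$. Otherwise $y\in W_{\Delta,t}$, so the step moves toward $y$ and reduces the distance by $\Delta$. Clipping cannot increase the distance, since $y\in[0,1]$. In both cases the new distance is at most $(j-1)\Delta$.

Hence two such steps reduce a distance of at most $4\Delta$ to at most $2\Delta=4(\Delta/2)$. Initially $|y-\frac12|\le4\cdot\frac18$. By induction, the search enters scale $\Delta^*$ within distance $4\Delta^*$ of $y$. The remaining steps move $t$ by at most $2\Delta^*(1+\frac12+\frac14+\cdots)=4\Delta^*$ in total. \qed

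\subsection{Proof of Theorem \ref{thm:search}}

Fix $(\x,y)$. Let $\Delta^*$ be the largest scale at which some classifier errs on $(\x,y)$, or $\Delta_0$ if there is none. By Lemma \ref{lem:search}, $(y-p(\x))^2\le64(\Delta^*)^2$. If $\Delta^*>r\ge\Delta_0$, then some classifier of scale $\Delta^*$ errs. So in all cases
\[
(y-p(\x))^2\le64r^2+64\sum_{\Delta>r}\Delta^2\sum_t\ind\{h_{\Delta,t}\text{ errs on }(\x,y)\}.
\]
Taking expectations gives the theorem. \qed

\section{Proofs from Section \ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma \ref{lem:hinge}}

We compare the two sides pointwise on examples with $y\in W_{\Delta,t}$. Let $\ell=\sign(y-t)$, and call the example \emph{clean} if $|\xi|\le\Delta/2$. A clean example satisfies
\begin{equation}\label{eq:clean}
\ell\,(\sigma(Z)-t)=|y-t|-\ell\xi\ge\Delta/2 .
\end{equation}

Suppose first that $\sigma(-a)\le t\le\sigma(a)$. By continuity, $\sigma(b)=t$ for some $b\in[-a,a]$. Take this $b$ and $\w=\w^*$. Since $\sigma$ is non-decreasing and $1$-Lipschitz, \eqref{eq:clean} gives $\ell(Z-b)\ge\Delta/2$. Clean examples therefore have zero loss. Any other example has loss at most
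\[
1+\frac2\Delta(|Z|+a)\le1+\frac{4a}\Delta+\frac2\Delta(|Z|-a)_+ .
\]

Suppose next that $t>\sigma(a)$. Take $\w=0$ and $b=\Delta/2$. The loss is $0$ when $\ell=-1$ and $2$ when $\ell=1$, so the bound holds for examples that are not clean. For a clean example with $\ell=1$, \eqref{eq:clean} gives $\sigma(Z)\ge\sigma(a)+\Delta/2$. Hence $Z\ge a+\Delta/2$, and $2\le\frac4\Delta(|Z|-a)_+$.

The case $t<\sigma(-a)$ is symmetric, with $\w=0$ and $b=-\Delta/2$. \qed

\subsection{Proof of Corollary \ref{cor:rates}}

We may assume $\opt>0$. The constant predictor $1/2$ shows that $\opt\le1/4$. Since $B,\lambda\ge1$, the term $C\,\opt$ is absorbed in each of the four bounds.
\begin{enumerate}
\item We have $\tau(T)^2\le\ex[(B\|\x\|_2-T)_+^2]$, which tends to $0$ by dominated convergence. With $T=\opt^{-1/8}$, the two terms are $\opt^{7/12}$ and $o(\sqrt{\opt})$.
\item Let $L=B\sqrt\lambda$. Since $(z-T)_+^2\le z^kT^{2-k}$ for $z\ge0$, we have $\tau(T)^2\le L^kT^{2-k}$. With $T=L^{3k/(3k-2)}\opt^{-1/(3k-2)}$, both terms are at most $L^{2k/(3k-2)}\opt^{(2k-2)/(3k-2)}$.
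\item We have $\tau(T)^2\le\int_0^\infty4u\,e^{-(T+u)/B}\,du=4B^2e^{-T/B}$. Take $T=B\ln(B^2/\opt)$.
\item Take $T=B$, so that $\tau(T)=0$. \qed
\end{enumerate}

\section{Proofs from Section \ref{sec:regular}}\label{app:regular}

\subsection{Proof of Proposition \ref{prop:regular}}

We follow Borell's argument \cite{Bor74}. It is immediate from the definition that $s$-concavity is preserved by conditioning on a convex set and by affine maps. So it suffices to consider a real random variable $Z$ with an $s$-concave law and median $0$.

Let $r>0$ be such that $I=[-r,r]$ has probability at least $2/3$. For $u>1$, let $q=\pr[|Z|>ur]$, and suppose $q>0$. We have
\[
\frac2{u+1}(uI)^c+\frac{u-1}{u+1}I\subseteq I^c .
\]
Apply $s$-concavity and raise both sides to the negative power $s$. This gives $(1/3)^s\le\frac2{u+1}q^s+(2/3)^s$. Hence $q\le(c_su)^{1/s}$, where $c_s=\frac12\big((1/3)^s-(2/3)^s\big)>0$. Because $1/s<-2$, integrating this tail bound gives $\ex[Z^2]\le C_sr^2$ for a finite $C_s$ depending only on $s$. In particular, second moments are finite.

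A median minimizes the mean absolute deviation, so $\ex|Z|\le\gmd(Z)$. If $\gmd(Z)=0$, then $Z$ is constant. Otherwise, Markov's inequality allows $r=3\gmd(Z)$. In both cases $\sd(Z)\le3\sqrt{C_s}\gmd(Z)$.

For the last claim, the density ratio after conditioning lies in $[A^{-2},A^2]$. Thus $\sd$ grows by a factor of at most $A$, and $\gmd$ shrinks by a factor of at most $A^4$. \qed

\subsection{Proof of Lemma \ref{lem:dist}}

Since $\sd(\psi(Z))\ge\frac14-M^{-2}>0$, the variable $Z$ is not constant on the sample. Pass to affine coordinates on the affine span of the sample in which $\ex[\x]=0$ and $\ex[\x\x^\top]=I$. Halfspaces in these coordinates pull back to halfspaces of $\R^d$. After shifting and rescaling the argument of $\psi$, we may assume that $Z=\w\cdot\x$ with $\|\w\|_2=1$. Then
\[
\ex[Z]=0,\qquad\ex[Z^2]=1,\qquad\gmd(Z)\ge1000/M .
\]

Let $a\in[0,1]^n$ assign a weight to each example, and let $P$ be a positive semidefinite matrix of trace $1$. The function $F(a,P)=\ex\big[g^2\big(M^2(1-a)+a\,\x^\top P\x\big)\big]$ is affine in each argument, and
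\begin{align*}
\min_aF(a,P)&=\ex\big[g^2\min\{M^2,\x^\top P\x\}\big],\\
\max_PF(a,P)&=M^2\ex[(1-a)g^2]+\big\|\ex[a\,g^2\x\x^\top]\big\|_{\mathrm{op}} .
\end{align*}
By the minimax theorem, the maximum of the first expression equals the minimum of the second. Both are convex programs with polynomially bounded data, so we can solve each to additive error $1/2$ in polynomial time. We obtain either a matrix $P$ for which the first expression is at least $4$, or weights $a$ for which the second is at most $5$. In each case it is enough to find a suitable direction, as we can then try all thresholds.

\paragraph{Case 1: $\ex[g^2\min\{M^2,\x^\top P\x\}]\ge4$.}
Draw $\vv\sim\mathcal N(0,P)$, and let
\[
X(\vv)=\ex\big[(g^2-1)\min\{M^2,(\vv\cdot\x)^2\}\big].
\]
For fixed $\x$, the variable $(\vv\cdot\x)^2$ is distributed as $G^2\,\x^\top P\x$, where $G$ is a standard Gaussian. We have
\[
\min\{M^2,G^2\,\x^\top P\x\}\ge\min\{1,G^2\}\cdot\min\{M^2,\x^\top P\x\},
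\]
and $\ex\min\{1,G^2\}=1-\sqrt{2/(\pi e)}>1/2$. Also $\ex[\x^\top P\x]=1$. Therefore $\ex_\vv[X(\vv)]\ge\frac12\cdot4-1=1$.

Since $X(\vv)\le M^2$ always, we have $X(\vv)\ge1/2$ with probability at least $1/(2M^2)$. So $\lceil6M^2\rceil$ independent draws contain such a $\vv$ with probability at least $0.9$. For this $\vv$, the identity
\[
X(\vv)=\int_0^{M^2}\ex\big[(g^2-1)\ind\{|\vv\cdot\x|>\sqrt u\}\big]\,du
\]
shows that the integrand is at least $1/(2M^2)$ for some $u$. One of the halfspaces $\{\pm\vv\cdot\x>\sqrt u\}$ is then as required.

\paragraph{Case 2: the weights $q=a\,g^2$ satisfy $\ex[g^2-q]\le5/M^2$ and $\ex[q\,\x\x^\top]\preceq5I$.}
We first show that $\ex[qZ]$ is large. Let $q^*=\psi(Z)^2$. By Cauchy--Schwarz,
\[
\ex|g^2-q^*|\le\|g-\psi(Z)\|\cdot\|g+\psi(Z)\|\le3/M^2 .
\]
For $u,v\ge0$ we have $|u^2-v^2|\ge(u-v)^2$. Hence $\gmd(g^2)\ge2\Var(g)\ge1/8$, and so $\gmd(q^*)\ge\frac18-6/M^2\ge\frac1{10}$.

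Let $\bar Z=\min\{Z,M\}$. Then $\ex|Z-\bar Z|\le1/(4M)$, which gives $\ex[\bar Z]\ge-1/(4M)$ and $\gmd(\bar Z)\ge999/M$. Both $q^*$ and $\bar Z$ are non-decreasing functions of $Z$. By Proposition \ref{prop:cov},
\[
\ex[q^*\bar Z]=\Cov(q^*,\bar Z)+\ex[q^*]\ex[\bar Z]\ge\frac{999}{40M}-\frac{1+3/M^2}{4M}\ge\frac{24}M .
\]
We now replace $q^*$ by $q$. The function $(q-q^*)_+$ is at most $|g^2-q^*|$, and it is also at most $q$. Since $|\bar Z|\le|Z|$, Cauchy--Schwarz gives
\[
\ex\big[(q-q^*)_+|\bar Z|\big]\le\sqrt{\ex|g^2-q^*|\cdot\ex[qZ^2]}\le\frac{\sqrt{15}}M\le\frac4M .
\]
In the other direction, $\bar Z\le M$ gives
\[
\ex\big[(q^*-q)_+\bar Z\big]\le M\big(\ex|g^2-q^*|+\ex[g^2-q]\big)\le\frac8M .
\]
Together, these bounds yield $\ex[qZ]\ge\ex[q\bar Z]\ge(24-4-8)/M=12/M$.

It follows that the vector $\ex[q\,\x]$, which the algorithm can compute, has norm at least $12/M$. Let $\vv$ be the unit vector in its direction, and let $U=\vv\cdot\x$. Since $\ex[U]=0$, we have $\ex[(q-1)U]\ge12/M$. Let $\bar U$ be $U$ clipped to $[-M,M]$, so that $|U-\bar U|\le U^2/(4M)$. Then
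\[
\ex[(g^2-1)\bar U]\ge\ex[(q-1)U]-\frac{\ex[(q+1)U^2]}{4M}-M\ex[g^2-q]\ge\frac{12}M-\frac6{4M}-\frac5M\ge\frac5M .
\]
Finally, $\bar U=-M+\int_{-M}^M\ind\{U>u\}\,du$ and $\ex[g^2-1]=0$. So some halfspace $H=\{\vv\cdot\x>u\}$ satisfies $\ex[(g^2-1)\ind_H]\ge5/(2M^2)$. \qed

\subsection{Proof of Lemma \ref{lem:split}}

Let $Z=\w\cdot\x$, $\xi=y-f(\x)$ and $\zeta=\epsilon/(3000M^4)^2$. Let $S$ be the empirical distribution of $n$ samples from $Q$. For a large enough $n=\poly(d,\kappa,1/\epsilon)$, each of the following events has probability at least $0.95$.
\begin{enumerate}
\item $\ex_S[\xi^2]\le20\ex_Q[\xi^2]$.
\item $\Var_S(Z)\le20\Var_Q(Z)$.
\item $\gmd_S(Z)\ge\frac12\gmd_Q(Z)$.
\item The means under $S$ and $Q$ differ by at most $\zeta$ for each of the functions $y$, $y^2$, $\ind_H$ and $(y-m)_\pm^2\ind_H$, where $m\in\Gamma$ and $H$ is any halfspace or $\R^d$.
\end{enumerate}
The first two follow from Markov's inequality. For the third, $\gmd_S(Z)=n^{-2}\sum_{i,j}|Z_i-Z_j|$ has mean $(1-\frac1n)\gmd_Q(Z)$. Terms with disjoint indices are independent, so its variance is $O(\Var_Q(Z)/n)=O(\kappa^2\gmd_Q(Z)^2/n)$, and Chebyshev's inequality applies. The fourth is standard uniform convergence, since these functions take values in $[0,1]$ and their superlevel sets form a class of VC dimension $O(d)$.

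Assume all four events hold, and let $\varsigma=\sd_S(y)$. By the fourth event, $\varsigma^2\ge\Var_Q(y)-3\zeta\ge\frac12\Var_Q(y)\ge\epsilon^2$. From now on, norms are taken under $S$. Using \eqref{eq:phi} and the assumptions of the lemma, we get
\[
\phi(S)\le2\varsigma,\qquad\|\xi\|\le\frac{\varsigma}{2M^2},\qquad\sd_S(Z)\le2\sqrt{20}\,\kappa\gmd_S(Z)\le\frac M{1000}\gmd_S(Z).
\]

The algorithm computes the $m\in\Gamma$ that attains $\phi(S)$. Since $y-m=(y-m)_+-(y-m)_-$, one of these two parts has standard deviation at least $\varsigma/2$ under $S$. Call it $u$, and call the other one $u'$. Then
\[
\frac{\phi(S)}4\le\frac\varsigma2\le\sd_S(u)\le\|u\|\le\phi(S)\le2\varsigma .
\]
So $g=u/\|u\|$ satisfies $\ex_S[g^2]=1$ and $\sd_S(g)\ge1/4$.

If $u=(y-m)_+$, let $\psi(z)=(\sigma(z)-m)_+/\|u\|$. If $u=(y-m)_-$, replace $Z$ by $-Z$ and let $\psi(z)=(\sigma(-z)-m)_-/\|u\|$. In both cases $\psi$ is non-negative and non-decreasing, and $\|g-\psi(Z)\|\le\|\xi\|/\|u\|\le M^{-2}$.

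Lemma \ref{lem:dist} therefore applies. With probability at least $0.9$, it returns a halfspace $H$ for which $\alpha=S(H)$ and $\beta=\ex_S[g^2\ind_H]$ differ by at least $1/(4M^2)$. We bound $\Phi_S(H)$ and $\Phi_S(H^c)$ using the same $m$. Applying Cauchy--Schwarz to the terms with $u'$, and Proposition \ref{prop:hell} to the terms with $u$, we get
\begin{align*}
\Phi_S(H)+\Phi_S(H^c)&\le\|u'\|+\|u\|\Big(\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\Big)\\
&\le\phi(S)-\frac{\|u\|}{32M^4}\le\Big(1-\frac1{128M^4}\Big)\phi(S).
\end{align*}

By the fourth event, $\Phi_S$ and $\Phi_Q$ differ by at most $2\sqrt{2\zeta}\le3\sqrt\zeta$ on each of $H$, $H^c$ and $\R^d$. Replacing $S$ by $Q$ thus costs at most
\[
9\sqrt\zeta\le\frac{\sqrt\epsilon}{256M^4}\le\frac{\phi(Q)}{256M^4},
\]
which gives the claimed bound. The total failure probability is at most $4\cdot0.05+0.1=0.3$. \qed

\section{Proofs from Section \ref{sec:barriers}}\label{app:barriers}

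\subsection{Proof of Proposition \ref{prop:cma}}

Let $a=\mu/(1-\mu)\le1/4$. Give the points $x=-1,0,1$ probabilities $\frac{1-\mu}2,\frac{1-\mu}2,\mu$ and labels $\frac12+a,\ \frac12-2a,\ 1$, respectively. Then $\ex[y-\frac12]$ and $\ex[(y-\frac12)x]$ both equal $\frac\mu2-\frac{a(1-\mu)}2=0$. So the constant predictor $1/2$ is calibrated and multiaccurate. The point $x=1$ alone contributes $\mu/4$ to its error. On the other hand, the SIM $x\mapsto\min\{1,\frac12+\frac12x_+\}$ has error $\frac{1-\mu}2\cdot5a^2\le4\mu^2$. \qed

\subsection{Proof of Theorem \ref{thm:barrier}}

Let $\eta=\gamma^{1-c}$. Both parts use the same encoding. Suppose a vector of norm at most $1$ classifies all but an $\eta$ fraction of the examples with margin $\rho\le1/2$. Assign the labels $y=\rho(1+\ell)$. The activation $z\mapsto\min\{2\rho,(z+\rho)_+\}$ shows that $\opt(\SIM_1)\le4\rho^2\eta$. For any predictor $p$, the classifier $\sign(p-\rho)$ has error at most $\err(p)/\rho^2$. We run the assumed learner with $\epsilon=\rho^2/10$.

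Under the first guarantee, take $\rho=\gamma$. The classification error is at most
\[
\frac1{10}+O\big(\gamma^{(3-c)(2/3+c)-2}\big)=\frac1{10}+O\big(\gamma^{7c/3-c^2}\big),
\]
which is below $1/4$ for small $\gamma$.

Under the second guarantee, let $Z=\w^*\cdot\x$, so that $|Z|\le1$. There are two cases.

If $\ex|Z|\ge4\eta$, then $\ex[\ell Z]\ge\ex|Z|-2\eta\ge2\eta$. By estimating $\ex[\ell\,\x]$, we find a unit vector $\vv$ with $\ex[\ell\,\vv\cdot\x]\ge\eta$. Predicting $+1$ with probability $(1+\vv\cdot\x)/2$ gives error at most $(1-\eta)/2$.

Otherwise, $\ex[Z^2]\le\ex|Z|<4\eta$. Estimate $\Sigma=\ex[\x\x^\top]$ to within $\eta$ in operator norm and add $2\eta I$. This gives a matrix $A$ with $\Sigma+\eta I\preceq A\preceq\Sigma+3\eta I$. The features $A^{-1/2}\x$ have $1$-bounded second moments. Since $\w^{*\top}A\w^*\le7\eta$, the vector $A^{1/2}\w^*/(3\sqrt\eta)$ has norm at most $1$. On the new features, it achieves margin $\rho=\gamma/(3\sqrt\eta)\le1/2$ on all but an $\eta$ fraction of the examples. The encoding then has $\opt(\SIM_1)\le\gamma^2$, and the classification error is at most
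\[
\frac1{10}+O\big(\gamma^{1+2c}/\rho^2\big)=\frac1{10}+O(\gamma^c).
\]

We run both procedures and select the better classifier using $\poly(1/\gamma)$ fresh examples. Since $\eta\ge2\gamma$ for small $\gamma$, its error is at most $(1-\gamma)/2$ with high probability. \qed

\end{document}
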